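# DENSITY ESTIMATION OF FIBRES UNDER AN UNKNOWN AND UNBOUNDED SAMPLING BIAS

Claude

*Autonomous unpublished manuscript*

Cox (1969) showed how to correct a sample of textile fibres when the chance of catching a fibre is proportional to its length. Here no form is assumed for the bias. A tuft holds a known number $N$ of independent and identically distributed fibres. Each has a length, with density $f$, and an unobserved catchability $W$ of mean one, and the two may be related in any way. Fibres are drawn without replacement with chance proportional to $W$, and only the first $n$ lengths are recorded, in order.

Suppose that $P(W\le w)$ is bounded near zero by a given function which vanishes with $w$. It is shown that the distribution function, and also $f(x)$ when $f^{(2)}$ has a given bound, can be estimated with uniformly vanishing mean square error exactly when $n\log N/N\to\infty$. A further bound on $E\exp Q(W)$, for a regular concave $Q$, leaves this condition unchanged if $\int_1^\infty Q(w)w^{-3/2}dw$ converges, and replaces it by $\log n/\log N\to1$ if the integral diverges. If $W$ has a convex density, $P(W\le w)\le Kw^s$ with $0<s<1<K$, and $n/N$ has a limit in $(0,1)$, then the minimax error for the distribution function is $(\log N)^{-s/(2-s)+o(1)}$.

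KEYWORDS: Unknown sampling bias, successive sampling, minimax mean square error, subordination, moment problem.

## 1. INTRODUCTION

Let $X$ be the length of a fibre, with density $f$ and distribution function $F$, and let $W>0$ be its relative chance of being caught, scaled so that $EW=1$. The length of a caught fibre has density

$$g(x)=f(x)E(W\mid X=x).$$

Length biased sampling is the case $W=X/\mu$, where $\mu=EX$. For this case Cox (1969) estimated $F$, and Richardson, Kazempour, and Bhattacharyya (1991) gave moment conditions under which the mean square error of an estimator of $f(x)$ tends to zero, together with its order. Gill, Vardi, and Wellner (1988) and Efromovich (2004) treat other known weights. If the weight is unknown, independent observations from $g$ do not determine $f$, and even bounds on the weight yield only an interval (Aronow and Lee, 2013).

When fibres are pulled one at a time from a finite tuft, however, the easily caught ones are used up first, so the order of drawing carries information about the bias. Such successive sampling was studied by Rosén (1972), Gordon (1983), and Pitman and Tran (2015). Bickel, Nair, and Wang (1992) used the order to estimate the population size when the weight is a given function of the measured values. Extrapolation from early to late respondents is an old device in surveys (Armstrong and Overton, 1977), and Miao, Li, and Sun (2021) obtain identification from callbacks by restricting how the odds of response depend on the measured variables.

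In this work $W$ is never observed, need not be a function of $X$, and need not be bounded above or away from zero. The size $N$ of the tuft is known. Section 2 shows that, under a bound on the lower tail of $W$ alone, the bias can be removed exactly when $n$ is of larger order than $N/\log N$. Section 3 bounds the order of the error, and finds its exact exponent for a fixed sampling fraction and a class of convex densities of $W$. Section 4 shows that a regular bound on the upper tail of $W$ leads to one of only two thresholds, and that Krein's integral from the Stieltjes moment problem decides which.

The order $N/\log N$ also occurs in estimating unseen species (Valiant and Valiant, 2011; Orlitsky, Suresh, and Wu, 2016), and the plan of bounding a modulus of continuity by complex analysis follows Polyanskiy and Wu (2019). Those problems use repeated captures and a known amount of sampling effort, which makes the expected data linear in the unknown distribution. Here no fibre is seen twice and the effort is unobserved, so two candidate populations run on different unknown time scales. The main step is to put both on one half-plane by the subordination theorem of free probability (Voiculescu, 1993; Biane, 1998; Belinschi and Bercovici, 2007).

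## 2. MEAN SQUARE ERROR

Let $(X_i,W_i)$, $1\le i\le N$, be independent copies of $(X,W)$. At each draw a remaining fibre is selected with probability proportional to $W_i$. The data are the first $n$ lengths $Y_1,\dots,Y_n$. Equivalently (Gordon, 1983), the fibres appear in increasing order of the unobserved times $T_i=\xi_i/W_i$, where the $\xi_i$ are independent standard exponential variables. Limits are taken as $N\to\infty$ with $n=n(N)\le N$.

NOTATION

Put $p=n/N$ and $k=p\log N$. Let $H$ be the open right half-plane. Let $\psi(t)=E(1-e^{-tW})$, with inverse $t(q)$ for $0\le q<1$, and put $m(q)=\psi'(t(q))$. The variables $U_i=\psi(T_i)$ are uniform on $(0,1)$. For given $x$, define

$$\Gamma(t)=E[1(X\le x)(1-e^{-tW})],\qquad G(q)=\Gamma(t(q))=P(X\le x,\,U\le q).$$

Any such $G$ is called a *curve*. Note that $0\le G'\le1$ and $G(1)=F(x)$, and that $\Gamma$ is analytic with $|\Gamma|\le2$ on $H$. The letters $c$ and $M$ denote positive constants, free of $n$ and $N$, which may change from line to line.

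*Assumptions*

A: $W>0$ and $EW=1$.

B: $P(W\le w)\le\ell(w)$ for all $w>0$. Here $\ell$ is a given nondecreasing function with $\ell(0+)=0$ and $\ell(w)=1$ for $w>1/2$.

C: $|f^{(2)}|\le L$ on $(0,\infty)$, for a given $L>0$.

REMARK 2.1. Rescaling $W$ does not affect the data, so A asks only for a finite mean. Condition B says that few fibres are nearly uncatchable. Under length bias, the condition $E_g(X^{-2})<\infty$ of Richardson et al. (1991) gives B with $\ell(w)=O(w)$.

For the class of laws under discussion and a fixed $x>0$, define

$$R_N=\inf_{\hat F}\sup\big(E\|\hat F-F\|_\infty^2\big)^{1/2},\qquad r_N=\inf_{\hat f}\sup\operatorname{MSE}\hat f(x).$$

Condition C is always imposed in the second supremum, and is not needed in the first.

Our estimator is of minimum distance type (Wolfowitz, 1957). For each $x$, choose a curve $\tilde G$ from the class which minimizes, to within $1/N$,

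$$\max_{j\le n}\Big|\tilde G(j/N)-N^{-1}\sum_{i\le j}1(Y_i\le x)\Big|.$$

The choice is made by a fixed rule depending only on the $n$ indicators, so it is measurable. For $0<h<x$, put

$$\hat F(x)=\tilde G(1),\qquad \hat f(x)=[\hat F(x+h)-\hat F(x-h)]/2h.\tag{2.1}$$

Let $\Omega(p,\delta)$ be the supremum of $|G_1(1)-G_2(1)|$ over curves from the class with $|G_1-G_2|\le\delta$ on $[0,p]$. Let $e_N$ be the uniform distance between the empirical and true distribution functions of the pairs $(X_i,U_i)$. Since $|U_{(j)}-j/N|\le e_N$, the true curve makes the above maximum at most $2e_N$. Hence $|\tilde G-G|\le4e_N+2/N$ on $[0,p]$, for every $x$. By Kiefer (1961), $P(e_N>N^{-1/4})\le Me^{-\sqrt N}$ for every law. Therefore

$$R_N\le\Omega(p,6N^{-1/4})+Me^{-\sqrt N/2},\qquad r_N\le MR_N^{4/3}.\tag{2.2}$$

The second inequality follows from $|\hat f(x)-f(x)|\le\|\hat F-F\|_\infty/h+Lh^2/6$.

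Two known facts are used to bound $\Omega$.

(F1) If $\Phi$ is analytic with $|\Phi|\le4$ on $H$, and $|\Phi|\le4e^{-\Lambda}$ on $(0,d]$ with $\Lambda>0$, then $|\Phi(z)|\le4\exp(-2\Lambda d/\pi z)$ for real $z\ge d$.

This is the two-constants theorem, since the harmonic measure of the slit $(0,d]$ at $z$ is $(2/\pi)\arcsin(d/z)$.

(F2) Let $\Psi_1,\Psi_2$ be analytic maps of $H$ into itself with $\Psi_i(z)/z\to1$ as $z\downarrow0$. Then there are analytic maps $\omega_1,\omega_2$ of $H$ into itself whose values at each $z$ solve

$$\Psi_1(\omega_1)=\Psi_2(\omega_2),\qquad \frac1{\omega_1}+\frac1{\omega_2}-\frac1{\Psi_1(\omega_1)}=\frac1z.\tag{2.3}$$

This is subordination for free additive convolution (Belinschi and Bercovici, 2007), after the change of variable $z\mapsto\sqrt{-1}/z$, which turns the $\Psi_i$ into reciprocal Cauchy transforms.

For each $z$, the solution of (2.3) in $H\times H$ is unique. Indeed, $h_i(\zeta)=1/\Psi_i(1/\zeta)-\zeta$ has nonnegative real part by Julia's lemma, and $1/\omega_1$ is a fixed point of $\zeta\mapsto1/z+h_2(1/z+h_1(\zeta))$. This map of $H$ into itself is not the identity, and so has at most one fixed point.

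THEOREM 2.1. Let $G_1,G_2$ be curves of any two laws satisfying A, and let $\Delta=G_1-G_2$. If $|\Delta|\le4e^{-\Lambda}$ on $[0,p]$, where $\Lambda>0$ and $0<p\le1$, then

$$|\Delta(q)|\le4\exp\{-\Lambda p\,[m_1(q)m_2(q)]^{14}/7\},\qquad0\le q<1.$$

*Proof.* Consider first an interval $[a,b]\subset[0,1)$ with $m_i(b)\ge\frac34m_i(a)$ for $i=1,2$. We claim that, for $0<d\le b-a$ and any $\Lambda>0$,

$$|\Delta|\le4e^{-\Lambda}\text{ on }[a,a+d]\quad\text{implies}\quad|\Delta|\le4e^{-\Lambda d/\pi(b-a)}\text{ on }[a,b].\tag{2.4}$$

The functions

$$\Psi_i(z)=\psi_i(t_i(a)+z/m_i(a))-a=E_i[e^{-t_i(a)W}(1-e^{-zW/m_i(a)})]$$

satisfy the hypotheses of (F2). Thus

$$\Phi(z)=\Gamma_1(t_1(a)+\omega_1(z)/m_1(a))-\Gamma_2(t_2(a)+\omega_2(z)/m_2(a))$$

is analytic and bounded by 4 on $H$.

For $0<y\le b-a$, the number $z_i=\int_a^{a+y}m_i(a)/m_i(q)\,dq$ satisfies $\Psi_i(z_i)=y$ and lies in $[y,4y/3]$. Define $z(y)$ by $1/z(y)=1/z_1+1/z_2-1/y$. Then $y\le z(y)\le2y$, and uniqueness in (2.3) gives $\Phi(z(y))=\Delta(a+y)$. By continuity, the values $z(y)$ with $y\le d$ cover $(0,d]$. Since $z(y)\le2(b-a)$, (F1) gives (2.4).

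Next, $m_i'=\psi_i''/\psi_i'$, evaluated at $t_i(q)$, is negative, and is nondecreasing by the Cauchy–Schwarz inequality. Thus $m_i$ is convex and decreases from 1 to 0.

Put $\theta=\sqrt3/2$ and $a_0=0$. Let $a_{j+1}$ be the largest point with $m_i(a_{j+1})\ge\theta m_i(a_j)$ for both $i$. Then $m_1(a_j)m_2(a_j)\le\theta^j$, so $a_j\to1$. Let $I_j=[a_j,a_{j+1}]$ have length $d_j$. By convexity, over a distance $\theta d_j$ beyond $a_{j+1}$ each $m_i$ falls by at most

$$\theta[m_i(a_j)-m_i(a_{j+1})]\le(1-\theta)m_i(a_{j+1}).$$

Hence $d_{j+1}\ge\theta d_j$.

Write $\max_{I_j}|\Delta|=4e^{-\Lambda_j}$. For some $j_0$, the interval $I_{j_0}\cap[0,p]$ has length at least $2^{-j_0-1}p$. Applying (2.4) to $I_{j_0}$ gives $\Lambda_{j_0}d_{j_0}\ge7^{-j_0-1}\Lambda p$. Applying it to $I_j\cup I_{j+1}$ gives $\Lambda_{j+1}d_{j+1}\ge\Lambda_jd_j/7$, because $\pi(1+1/\theta)<7$.

It follows that $\Lambda_j\ge7^{-j-1}\Lambda p$ for $j\ge j_0$. The same holds for $j<j_0$, since then $I_j\subset[0,p]$. Finally, $7^{-j}\ge\theta^{14j}\ge[m_1(q)m_2(q)]^{14}$ for $q\in I_j$. □

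The exponent in Theorem 2.1 is linear in $p$, whatever the upper tails of the two laws. This is what makes the next result sharp.

THEOREM 2.2. For the class defined by A and B, the following are equivalent:

(i) $n\log N/N\to\infty$;

(ii) $R_N\to0$;

(iii) $r_N\to0$.

*Proof.* For $a>0$,

$$m(q)\ge aE[e^{-t(q)W}1(W>a)]\ge a[1-q-\ell(a)].$$

Take $1-q=\ell(a)+a$, so that $m(q)\ge a^2$. Since $|\Delta(1)-\Delta(q)|\le1-q$, Theorem 2.1 gives

$$\Omega(p,4e^{-\Lambda})\le\ell(a)+a+4\exp(-\Lambda pa^{56}/7).\tag{2.5}$$

This bound is trivial when $\ell(a)+a\ge1$. In (2.2) one may take $\Lambda=(\log N)/5$ for large $N$. Thus (i) gives $\limsup R_N\le\ell(a)+a$ for every $a>0$, which is (ii). Also (ii) implies (iii) by (2.2).

If (i) fails, then $k$ is bounded along a subsequence, on which eventually $n\le N/2$. Lemma B(i) of the Appendix, with $a=1$ and $\lambda$ fixed, shows that (iii) fails. □

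## 3. ORDER OF CONVERGENCE

The size of the error is governed by the proportion of fibres whose catchability lies below a negative power of $k$.

THEOREM 3.1. For the class defined by A and B, if $k\ge1$ and $n\le N/2$, then

$$c\,\ell\big(1/(20k)\big)\le R_N\le M[\ell(k^{-1/60})+k^{-1/60}].$$

The lower bound also holds for $r_N^{1/2}$.

*Proof.* For the upper bound, combine (2.2) and (2.5) with $a=k^{-1/60}$, and note that $k\le\log N$. For the lower bound, use Lemma B(i) with $\lambda=20k$ and $a=1/\lambda$. □

The proof of the lower bound does not use $\ell(0+)=0$. Hence that condition is necessary for consistency when $n\le N/2$. The next result follows by substitution and (2.2).

COROLLARY 3.1. Let $k\ge2$, $n\le N/2$ and $s>0$.

(i) If $\ell(w)$ is of order $w^s$ near zero, then $ck^{-2s}\le r_N\le Mk^{-\min(s,1)/45}$.

(ii) If $\ell(w)$ is of order $(\log(1/w))^{-s}$ near zero, then $R_N$ is of exact order $(\log k)^{-s}$.

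For power tails the exact exponent can be found under a shape restriction, which replaces B.

*Assumption*

D: $W$ has a convex density on $(0,\infty)$, and $P(W\le w)\le Kw^s$ for all $w>0$. Here $0<s<1<K$ are given.

Subordination for free multiplicative convolution on the positive half-line is also needed (Belinschi and Bercovici, 2007). After the change of variable $z\mapsto-z^2$, it reads as follows.

(F3) Let $\chi_1,\chi_2$ be analytic maps of $H$ into itself which are positive on $(0,\infty)$. Suppose that $\chi_i(0+)=0$ and that $0<\arg\chi_i(t)\le\arg t$ in the open first quadrant. Then there are analytic maps $\omega_1,\omega_2$ of $H$ into itself, positive on $(0,\infty)$ and with $\omega_i(0+)=0$, such that

$$\chi_1(\omega_1(z))=\chi_2(\omega_2(z))=\omega_1(z)\omega_2(z)/z.$$

THEOREM 3.2. For the class defined by A and D, if $n/N\to p_0\in(0,1)$, then

$$R_N=(\log N)^{-s/(2-s)+o(1)}.$$

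*Proof.* The lower bound is Lemma C of the Appendix. For the upper bound, let $\rho$ be the density of $W$. It is convex and integrable, and hence nonincreasing.

For $u>0$, the function $e^{-uw}\rho(w)$ is convex, and strictly decreasing where it is positive. Its sine transform is therefore positive on $(0,\infty)$, and its cosine transform is nonnegative by Pólya's criterion. With the open mapping theorem, this gives $0<\operatorname{Re}\psi<1$ on $H$, and $\operatorname{Im}\psi>0$ in the first quadrant.

Hence $\chi=\tan(\pi\psi/2)$ maps the first quadrant into itself. The bounded harmonic function $\arg\chi(t)-\arg t$ has nonpositive upper limits on both axes, so it is nonpositive. Thus (F3) applies to any two laws of the class.

For $z>0$, let $q(z)$ be the common value of $\psi_i(\omega_i(z))$. The function $\Gamma_1\circ\omega_1-\Gamma_2\circ\omega_2$ is analytic and bounded by 4 on $H$, and it equals $\Delta(q(z))$ for $z>0$. Moreover,

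$$z=t_1(q)t_2(q)/\tan(\pi q/2),\qquad q=q(z).\tag{3.1}$$

Since $q(0+)=0$ and $t_i(p)\ge p$, continuity shows that $q(z)\le p$ for $z\le d=p^2/\tan(\pi p/2)$.

Condition D gives $1-\psi(t)=P(W<\xi/t)\le Kt^{-s}$, so that $t_i(q)\le[K/(1-q)]^{1/s}$. If $q\le1/2$, then $t_i(q)\le2qt_i(1/2)$ by convexity, and (3.1) is bounded. If $q>1/2$, then (3.1) is at most $M(1-q)^{1-2/s}$. Hence $1-q(z)\le Mz^{-s/(2-s)}$ for large $z$, and (F1) gives

$$\Omega(p,4e^{-\Lambda})\le Mz^{-s/(2-s)}+4\exp(-2\Lambda d/\pi z).$$

Take $\Lambda=(\log N)/5$ and $z=c\log N/\log\log N$ with $c$ small, and apply (2.2). □

REMARK 3.1. Suppose that the times $T_i$ of the sampled fibres were also recorded. Since $\psi(p/2)\le p/2$, the function $\Gamma$ itself could then be fitted on $[0,p/2]$, and (F1) would apply directly to $\Gamma_1-\Gamma_2$. With $1-\psi(t)\le Kt^{-s}$, the same argument gives error $O((\log\log N/\log N)^s)$. Thus, under A and D, the unknown time scale strictly slows the convergence.

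## 4. MOMENT CONDITIONS

We now ask whether a moment condition on $W$ reduces the number of fibres required.

*Assumption*

E: $E\exp Q(W)\le K$, where $K>e^{Q(1)}$. The given function $Q$ is continuous, increasing and concave on $[0,\infty)$ with $Q(0)=0$. It is differentiable on $(0,\infty)$, and $wQ'(w)$ is nondecreasing.

Denote Krein's integral by

$$I(Q)=\int_1^\infty Q(w)w^{-3/2}\,dw.$$

THEOREM 4.1. For the class defined by A, B and E, each of $R_N\to0$ and $r_N\to0$ is equivalent to

(i) $n\log N/N\to\infty$, if $I(Q)<\infty$;

(ii) $\log n/\log N\to1$, if $I(Q)=\infty$.

*Proof.* In case (i), sufficiency follows from Theorem 2.2, and necessity from Lemma B(i) with $a=1$. In case (ii), necessity follows from Lemma B(ii).

Suppose that $I(Q)=\infty$ and $\log n/\log N\to1$. Then $\delta_N=6N^{-1/4}$ is $o(p^j)$ for every $j$. Let $\Delta_N$ be any differences of curves with $|\Delta_N|\le\delta_N$ on $[0,p]$. By Lemma D, $\Delta_N\to0$ uniformly on a fixed interval $[0,2r]$. Inequality (2.5), with $2r$ in place of $p$ and $\Lambda\to\infty$, gives $\Delta_N(1)\to0$. Hence $\Omega(p,\delta_N)\to0$, and (2.2) completes the proof. □

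A bound on any fixed moment of $W$ corresponds to $Q(w)=j\log(1+w)$ and falls under (i), as do tails of lognormal type. For $Q(w)=w^\alpha$ with $0<\alpha\le1$, the threshold jumps at $\alpha=1/2$: case (i) holds for $\alpha<1/2$ and case (ii) for $\alpha\ge1/2$. Length biased sampling from a gamma density satisfies A, B and E with $Q(w)=\sqrt w$, for suitable $\ell$ and $K$. This includes the exponential density, for which $E_g(X^{-2})=\infty$.

Two matters are left open. The exact exponent for power tails is not determined without convexity. Also, the results are asymptotic, and no claim is made about the computation of (2.1) or its accuracy for moderate $N$.

## APPENDIX: PROOF OF LEMMAS A–D

LEMMA A. For $i=1,2$, let $\rho_i$ be a law for $W$ which the class admits after rescaling to mean one. Let $\sigma_i$ be a signed measure with $|\sigma_i|\le\rho_i$, and put $\gamma_i(q)=\int(1-e^{-t_i(q)w})\sigma_i(dw)$. If, for some $q<1$ and $\epsilon>0$,

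$$p/q+N\int_0^q|\gamma_1'-\gamma_2'|\le1-\epsilon,$$

then $\min(R_N,r_N^{1/2})\ge c\sqrt\epsilon\,|\gamma_1(1)-\gamma_2(1)|$.

*Proof.* Fix densities $f_+,f_-$ satisfying C with $f_+(x)\ne f_-(x)$. Give $(X,W)$ the law

$$\tfrac12f_+\otimes(\rho_i+\sigma_i)+\tfrac12f_-\otimes(\rho_i-\sigma_i).$$

Given $U=u$, the density of $X$ is $\frac12(f_++f_-)+\frac12\gamma_i'(u)(f_+-f_-)$. The marginal density has $\gamma_i(1)$ in place of $\gamma_i'(u)$.

Use the same $U_1,\dots,U_N$ in both populations, and couple the lengths maximally. The two samples agree unless $U_{(n)}>q$ or some fibre with $U_j\le q$ receives different lengths. The first event has probability at most $p/q$ by Markov's inequality, and the second at most $N\int_0^q|\gamma_1'-\gamma_2'|$. So the samples agree with probability at least $\epsilon$. On that event any estimator misses one of the two targets by at least half their distance. □

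LEMMA B. (i) Consider the class defined by A and B, or by A, B and E with $I(Q)<\infty$. If $n\le N/2$, $0<a\le1$ and $\lambda\ge\max(20k,1/a)$, then

$$\min(R_N,r_N^{1/2})\ge c\,\ell(a)e^{-2\sqrt{a\lambda}}.$$

(ii) Under A, B and E, both risks stay away from zero along any sequence with $n\le N^{1-\eta}$, where $\eta>0$ is fixed.

*Proof.* In both parts we construct a signed measure $\sigma$ for which $\int(1+w+e^{Q(w)})|\sigma|(dw)$ is small; put $Q=0$ if E is not imposed. Complete $|\sigma|$ to a law $\rho$ of mean one by adding one atom. The mass and position of this atom are close to 1, so E holds whenever it is imposed. Also $\psi(t)\ge0.9(1-e^{-0.9t})$, which gives $t(3p/2)\le5p$ for $p\le1/2$.

Apply Lemma A with $\rho_i=\rho$, $\sigma_i=\pm\sigma$ and $q=3p/2$. It gives the lower bound $c|\sigma(0,\infty)|$, provided that B holds and

$$N\int_0^{5p}|\phi(t)|\,dt\le\tfrac1{12},\qquad\text{where }\phi(t)=\int we^{-tw}\sigma(dw).\tag{A.1}$$

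(i) We use the construction of Ingham (1934). Define $z_j>0$ by $Q(z_j^2)+2\log(1+z_j^2)=j$. Since $I(Q)<\infty$, the series $\sum1/z_j$ converges. Choose $j_0$ with $\sum_{j\ge j_0}e/z_j\le1/2$. Let $Z$ be $3/2$ plus the sum of independent uniform variables on $[-e/z_j,e/z_j]$, $j\ge j_0$. Then $1\le Z\le2$.

Each factor of the characteristic function of $Z$ at $z$ with $z_j\le z$ has modulus at most $1/e$. Therefore $h(w)=e^{-j_0}E\sin(Z\sqrt w)$ satisfies $|h(w)|\le e^{-Q(w)}(1+w)^{-2}$.

With $\theta=\theta_0\ell(a)$ and $\theta_0$ a small constant, put

$$\sigma(dw)=\theta w^{-1}h(\lambda(w-a))\,dw,\qquad w>a.$$

Since $Q$ is subadditive and $a\lambda\ge1$, the integrals of $1$, $w$ and $e^{Q(w)-Q(1)}$ against $|\sigma|$ are each at most $\theta$. Condition B holds because $|\sigma|$ is carried by $(a,\infty)$ and has mass at most $\ell(a)$.

Recall that $\int_0^\infty e^{-tw}\sin(y\sqrt w)\,dw=\pi g_y(t)$, where $g_y(t)=y(4\pi t^3)^{-1/2}e^{-y^2/4t}$. This is a probability density with Laplace transform $e^{-y\sqrt u}$, and $\int_0^tg_y\le e^{-y^2/4t}$. Thus

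$$\phi(t)=\pi\theta e^{-j_0}e^{-at}\lambda^{-1}Eg_Z(t/\lambda).$$

The left side of (A.1) is at most $N\pi\theta e^{-\lambda/(20p)}\le\pi\theta$. Finally,

$$\sigma(0,\infty)=\int_0^\infty\phi=\pi\theta e^{-j_0}Ee^{-Z\sqrt{a\lambda}}\ge c\theta e^{-2\sqrt{a\lambda}}.$$

(ii) Fix an integer $j>1/\eta$. Since Vandermonde matrices are invertible, there is a small $\sigma$ on $j+1$ points of $[1,2]$ with nonzero total mass and with vanishing moments of orders $1,\dots,j$. Then B holds and $\phi(t)=O(t^j)$. The left side of (A.1) is $O(Np^{j+1})$, which tends to zero. □

LEMMA C. Under the assumptions of Theorem 3.2, $R_N\ge(\log N)^{-s/(2-s)-o(1)}$.

*Proof.* Here the two populations have different time scales. Fix $0<\eta<1-s$ and let $\lambda$ be large. Put $\delta_2=\lambda^{-s-\eta}$, $\delta_1=100\delta_2$, and

$$\rho_i(w)=(1-\delta_i)e^{-w}+\delta_i\lambda e^{-\lambda w}.$$

These densities are convex, have mean below one, and give $(0,w]$ mass at most $w+\delta_i(\lambda w)^s$. Hence D holds after rescaling.

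*Step 1: the time scales are univalent.* Put

$$\zeta=\frac1{t+2},\qquad y=\frac{1+t}{\lambda+t}=\frac{1-\zeta}{1+(\lambda-2)\zeta}.$$

Both map $\{\operatorname{Re}t\ge-1\}\cup\{\infty\}$ onto the closed disc $D$ with diameter $[0,1]$. Let $D_r$ be the open $r$-neighbourhood of $D$, where $r=\lambda^{-4}$. For $\zeta\in D_r$ we have $|\lambda\zeta y|\le2$, and $y$ is within $2\lambda^{-3}$ of $D$.

Regard $V_i=(1-\psi_i)/(2-\psi_i)$ as a function of $\zeta$, and put $\beta_i=1-\delta_i\zeta+\delta_i\lambda\zeta y=1+o(1)$. Direct calculation gives

$$V_i=\frac{\zeta(1-\delta_i+\delta_i\lambda y)}{\beta_i},\qquad\frac{V_i(\zeta)-V_i(\zeta^*)}{\zeta-\zeta^*}=\frac{1-\delta_i+\delta_i\lambda yy^*}{\beta_i(\zeta)\beta_i(\zeta^*)}.\tag{A.2}$$

Points of $D$ satisfy $|y|\le\cos\arg y$. Hence a product $\omega$ of two of them satisfies $2|\omega|^2\le|\omega|+\operatorname{Re}\omega$, and consequently $|\omega+\epsilon|\ge\epsilon^2/8$ for $0<\epsilon\le1$. Take $\epsilon=(1-\delta_i)/(\delta_i\lambda)\in[\lambda^{-1},1]$. It follows that the difference quotient in (A.2) has modulus at least $\lambda^{-2}$ on $D_r$.

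Thus $V_i$ is univalent on $D_r$. By Rouché's theorem, $V_i(D_r)$ contains the $\tau$-neighbourhood of the bounded set $Z_i=V_i(\overline{D_{r/2}})$, where $\tau=\lambda^{-7}$.

*Step 2: a small product.* Let $J=\lceil(\lambda\delta_2)^{1-\eta}\rceil$, and define

$$u(\zeta)=\exp\{-(1+\lambda^{1+\eta}\zeta)^{1-\eta}\},\qquad v(\zeta)=e^{-J\lambda\zeta}\sum_{j<J}\frac{(J\lambda\zeta)^j}{j!}.$$

On $V_1(D_r)\cap V_2(D_r)$, put $\Phi=u(\zeta_2)[v(\zeta_1)-1]$, where $\zeta_i=V_i^{-1}$. We claim that $|\Phi|\le e^{-J}$.

On $D_r$ we have $|u|\le1$ and $|v|\le2(2e\lambda)^J$. If $|\zeta_2|\ge\delta_2$, then $|u(\zeta_2)|\le\exp(-cJ\lambda^{\eta(1-\eta)})$, and the claim follows.

Otherwise (A.2) gives $|V_1(\zeta_1)|=|V_2(\zeta_2)|\le4\delta_2$. Since $|1-\delta_1+\delta_1\lambda y|\ge\max(1/2,\delta_1\lambda|y|)$, we obtain $|\zeta_1|\le9\delta_2$ and $\lambda|\zeta_1y(\zeta_1)|\le1/20$. These imply $\lambda|\zeta_1|\le1/10$. Then

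$$|v(\zeta_1)-1|\le2\sum_{j\ge J}(J/10)^j/j!\le2(e/10)^J\le e^{-J}.$$

*Step 3: the product is split into a sum.* This is a quantitative separation of singularities in the sense of Aronszajn (1935). Tile the plane by closed squares of side $\tau/4$. Take the union of those squares which contain a point within $\tau/2$ of both $Z_1$ and $Z_2$. This union lies in the domain of $\Phi$. Its boundary has length $O(1/\tau)$, and each boundary point is at least $\tau/2$ from $Z_1$ or from $Z_2$.

Dividing Cauchy's integral accordingly gives $\Phi=\Phi_1+\Phi_2$ on $Z_1\cap Z_2$. Here $\Phi_i$ is analytic near $Z_i$, and $|\Phi_i|\le M\tau^{-2}e^{-J}$ on $Z_i$. Put $\alpha_1=-\Phi_1\circ V_1$ and $\alpha_2=u+\Phi_2\circ V_2$. For $\zeta_1,\zeta_2\in D$ with $V_1(\zeta_1)=V_2(\zeta_2)$,

$$\alpha_2(\zeta_2)-\alpha_1(\zeta_1)=u(\zeta_2)v(\zeta_1).\tag{A.3}$$

*Step 4: the signed measures.* The function $\zeta=1/(t+2)$ is the Laplace transform of $e^{-2w}$. By Cauchy's estimates, $\Phi_i\circ V_i$ differs on $D$ from its linear Taylor polynomial at 0 by at most $Mr^{-2}\tau^{-2}e^{-J}|\zeta|^2$. Since $J$ grows like a power of $\lambda$, Fourier inversion along $\operatorname{Re}t=-1$ shows that $\Phi_i\circ V_i$, less its value at 0, is the transform of a function bounded by $e^{-w}$.

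The function $\exp\{-(1+1/z)^{1-\eta}\}-e^{-1}$ is infinitely differentiable on $\overline H$, and is analytic and zero at infinity. After a multiple of $1/(1+z)$ is subtracted, it and all its derivatives are integrable on the imaginary axis. It is therefore the transform of a function $\varphi$ with $\varphi(w)=O((1+w)^{-j})$ for every $j$.

Hence $u-u(0)$ is the transform of $\lambda^{1+\eta}\varphi(\lambda^{1+\eta}w)e^{-2w}$. In modulus this is at most $M\lambda^{1+\eta}$ for $w\le1/\lambda$, and at most $e^{-w}$ for $w>1/\lambda$.

Put $\kappa=\delta_2\lambda^{-2\eta}$. Taking real parts, we obtain signed measures with $|\sigma_i|\le\rho_i$ and

$$\int e^{-tw}\sigma_i(dw)=\kappa\operatorname{Re}[\alpha_i(\zeta)-\alpha_i(0)],\qquad t\ge0.$$

*Step 5: conclusion.* Let $\zeta_i(q)=1/(t_i(q)+2)$ and $\Pi(q)=u(\zeta_2(q))v(\zeta_1(q))$. Since $V_i(\zeta_i(q))=(1-q)/(2-q)$ for both $i$, (A.3) gives

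$$\gamma_1(q)-\gamma_2(q)=\kappa[\Pi(q)-\Pi(0)],\qquad\Pi(1)=e^{-1}.$$

On $[0,(1+p_0)/2]$, the functions $t_i$ and $t_i'$ are bounded uniformly in large $\lambda$. There $\zeta_1\ge c$, and so $|\Pi|+|\Pi'|\le e^{-cJ\lambda}$.

Now $J\lambda\ge\lambda^b$, where $b=1+(1-\eta)(1-s-\eta)$. With $\lambda=(\log N)^{(1+\eta)/b}$ we have $Ne^{-cJ\lambda}\to0$. Lemma A then gives

$$R_N\ge c\kappa=c(\log N)^{-(s+3\eta)(1+\eta)/b}.$$

The exponent tends to $-s/(2-s)$ as $\eta\downarrow0$. □

LEMMA D. Suppose that A and E hold with $I(Q)=\infty$. There is an $r>0$ with the following property. If $\Delta_N$ are differences of curves with $|\Delta_N|\le\delta_N$ on $[0,p_N]$, and $0<\delta_N=o(p_N^j)$ for every $j\ge0$, then $\Delta_N\to0$ uniformly on $[0,2r]$.

*Proof.* Divergence of $I(Q)$ forces $wQ'(w)\to\infty$, and hence $Q(w)/\log w\to\infty$. Thus $E[(1+W^2)e^{Q(W)/2}]\le K_1$ throughout the class, for some $K_1$. Put $r=1/(32K_1)$. We first show that every curve satisfies

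$$G(r(1-\zeta))=\sum_{j\ge0}b_j\zeta^j\quad(-1\le\zeta\le1),\qquad|b_j|\le Me^{-cQ(j)}.\tag{A.4}$$

Let $\psi_j,t_j,G_j$ correspond to the truncated catchability $W\wedge j$. Its mean $\mu_j$ lies in $[1/2,1]$ for $j\ge2K_1$. Put $\epsilon=c_0Q(j)/j$, with $c_0\le1/2$ so small that $\epsilon\le r$ for all $j\ge1$. By concavity, $\epsilon(W\wedge j)\le Q(W)/2$. Therefore $|\psi_j''|\le K_1$ on $\operatorname{Re}t\ge-\epsilon$.

Let $q$ be complex with $|q-r|\le r+\epsilon/4$. Then $|q|\le3r$ and $\operatorname{Re}q\ge|q|^2/(2r)-\epsilon/2$. Hence the disc $|t-q/\mu_j|\le|q|^2/(2r)$ lies in $\operatorname{Re}t\ge-\epsilon$, and $|t|\le4|q|$ on it. The map $t\mapsto t+(q-\psi_j(t))/\mu_j$ sends this disc into itself with Lipschitz constant at most $24K_1r=3/4$. Iteration from $q/\mu_j$ extends $t_j$ and $G_j$ analytically to these $q$, with $|G_j|\le1+K_1$.

The same argument, without truncation and with $\epsilon=0$, extends $t$ and $G$ to $|q-r|\le r$. For such $q$, both $t$ and $t_j$ lie in the convex set $\{\operatorname{Re}t\ge0,\ |t|\le8r\}$, on which $|\psi'-1|\le1/4$. Consequently

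$$\tfrac34|t_j-t|\le|\psi(t_j)-\psi_j(t_j)|\le2P(W>j),$$

and $|G_j-G|\le5Ke^{-Q(j)}$. Cauchy's estimates now give

$$|b_j|\le(1+K_1)\big(1+\epsilon/(4r)\big)^{-j}+5Ke^{-Q(j)}.$$

Together with $|b_j|\le2$ for small $j$, this proves (A.4).

By (A.4), every subsequence of $\Delta_N$ has a further subsequence converging with all derivatives on $[0,2r]$. The coefficients of the limit, again written $b_j$, obey the same kind of bound. It suffices to show that they vanish.

Taking an $i$th difference with step $h=\min(p_N/i,\delta_N^{1/(2i)})$ gives

$$|\Delta_N^{(i)}(0)|\le2^i\delta_Nh^{-i}+O(h)\to0.$$

Since also $\Delta_N(0)=0$, it follows that $\sum_jb_jj^i=0$ for all $i\ge0$. What remains is a uniqueness statement of the kind studied by Carleson (1952), and it can be read from the moment problem.

The measures with masses $b_j^+$ and $b_j^-$ at the integers $j\ge0$ have the same moments $s_i$. Let $w_i=\inf\{w\ge1:cwQ'(w)\ge2i\}$, with $c$ as in (A.4). Since $\sum_je^{-cQ(j)/2}<\infty$ and $w^ie^{-cQ(w)/2}$ is nonincreasing beyond $w_i$, we have $s_i\le Mw_i^i$. Moreover,

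$$\sum_{i\ge1}w_i^{-1/2}\ge\frac12\int_1^\infty\Big(\frac c2wQ'(w)-1\Big)w^{-3/2}\,dw=\infty,$$

by Fubini's theorem and $I(Q)=\infty$. Thus $\sum_is_i^{-1/(2i)}=\infty$. By Carleman's criterion, a measure on $[0,\infty)$ with this property is determined by its moments (Shohat and Tamarkin, 1943). The two measures are therefore equal. Being mutually singular, they are zero. □

## References

Armstrong, J. S., and Overton, T. S. (1977), "Estimating Nonresponse Bias in Mail Surveys," *Journal of Marketing Research*, **14**, 396–402.

Aronow, P. M., and Lee, D. K. K. (2013), "Interval Estimation of Population Means under Unknown but Bounded Probabilities of Sample Selection," *Biometrika*, **100**, 235–240.

Aronszajn, N. (1935), "Sur les décompositions des fonctions analytiques uniformes et sur leurs applications," *Acta Mathematica*, **65**, 1–156.

Belinschi, S. T., and Bercovici, H. (2007), "A New Approach to Subordination Results in Free Probability," *Journal d'Analyse Mathématique*, **101**, 357–365.

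Biane, P. (1998), "Processes with Free Increments," *Mathematische Zeitschrift*, **227**, 143–174.

Bickel, P. J., Nair, V. N., and Wang, P. C. C. (1992), "Nonparametric Inference under Biased Sampling from a Finite Population," *The Annals of Statistics*, **20**, 853–878.

Carleson, L. (1952), "Sets of Uniqueness for Functions Regular in the Unit Circle," *Acta Mathematica*, **87**, 325–345.

Cox, D. R. (1969), "Some Sampling Problems in Technology," pp. 506–527, *New Developments in Survey Sampling*, edited by N. L. Johnson and H. Smith, Jr., New York: John Wiley.

Efromovich, S. (2004), "Density Estimation for Biased Data," *The Annals of Statistics*, **32**, 1137–1161.

Gill, R. D., Vardi, Y., and Wellner, J. A. (1988), "Large Sample Theory of Empirical Distributions in Biased Sampling Models," *The Annals of Statistics*, **16**, 1069–1112.

Gordon, L. (1983), "Successive Sampling in Large Finite Populations," *The Annals of Statistics*, **11**, 702–706.

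Ingham, A. E. (1934), "A Note on Fourier Transforms," *Journal of the London Mathematical Society*, **9**, 29–32.

Kiefer, J. (1961), "On Large Deviations of the Empiric D. F. of Vector Chance Variables and a Law of the Iterated Logarithm," *Pacific Journal of Mathematics*, **11**, 649–660.

Miao, W., Li, X., and Sun, B. (2021), "A Stableness of Resistance Model for Nonresponse Adjustment with Callback Data," arXiv:2112.02822.

Orlitsky, A., Suresh, A. T., and Wu, Y. (2016), "Optimal Prediction of the Number of Unseen Species," *Proceedings of the National Academy of Sciences*, **113**, 13283–13288.

Pitman, J., and Tran, N. M. (2015), "Size-Biased Permutation of a Finite Sequence with Independent and Identically Distributed Terms," *Bernoulli*, **21**, 2484–2512.

Polyanskiy, Y., and Wu, Y. (2019), "Dualizing Le Cam's Method for Functional Estimation, with Applications to Estimating the Unseens," arXiv:1902.05616.

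Richardson, G. D., Kazempour, M. K., and Bhattacharyya, B. B. (1991), "Length Biased Density Estimation of Fibres," *Journal of Nonparametric Statistics*, **1**, 127–141.

Rosén, B. (1972), "Asymptotic Theory for Successive Sampling with Varying Probabilities without Replacement, I," *The Annals of Mathematical Statistics*, **43**, 373–397.

Shohat, J. A., and Tamarkin, J. D. (1943), *The Problem of Moments*, New York: American Mathematical Society.

Valiant, G., and Valiant, P. (2011), "Estimating the Unseen: An n/log(n)-Sample Estimator for Entropy and Support Size, Shown Optimal via New CLTs," *Proceedings of the 43rd ACM Symposium on Theory of Computing*, 685–694.

Voiculescu, D. (1993), "The Analogues of Entropy and of Fisher's Information Measure in Free Probability Theory, I," *Communications in Mathematical Physics*, **155**, 71–92.

Wolfowitz, J. (1957), "The Minimum Distance Method," *The Annals of Mathematical Statistics*, **28**, 75–88.
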